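\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\title{Finding Acceptable Lotteries via Arbitrary Messages:\\ The Communication Cost of Exact Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A developer who mixes $m$ versions of an AI system needs a lottery over them that meets the private linear requirements of $n$ stakeholders. One way to find it is to have all stakeholders disclose all their requirements. We ask whether an interactive procedure can be cheaper, and show that it cannot when each stakeholder has $r\le m$ requirements with $L$-bit coefficients. Under mild conditions on the parameters, merely deciding whether a unanimously acceptable lottery exists takes $\Theta(nrmL)$ bits of communication, even with randomization, arbitrary messages, and unlimited rounds. The same holds for computing the least aggregate violation exactly. In particular, linear programming with $m$ variables among $n$ parties requires $\Omega(nm^2L)$ bits in the coordinator model. The previous bound was $\Omega(nmL)$, and it applied only to protocols with few rounds. For larger numbers of constraints, we give a protocol that solves linear programs exactly with $\widetilde{\mathcal O}(nm^{5/2}L+m^4L)$ bits, improving the previous bound of $\widetilde{\mathcal O}(nm^3L+m^4L)$.
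\end{abstract}

\section{Introduction}

Suppose that a hospital group routes each clinical question to one of $50$ versions of a language model, chosen at random. Each of its $1000$ clinics keeps a checklist of $50$ items, measured on its own data: at most $2\%$ of dosage answers may be wrong, at most $5\%$ of questions in Spanish may be refused, and so on. Every item is a linear inequality in the routing probabilities. With $32$-bit numbers, collecting all checklists takes $80$ million bits. Most of this information is irrelevant. By Helly's theorem, if no mixture passes everywhere, then $50$ of the $50{,}000$ items already conflict. Could the group reach its decision through a much shorter conversation?

Choo, Goldberg, and Teh~\cite{CGT} studied such decisions when each stakeholder, or \emph{agent}, has one requirement and only answers whether a proposed lottery is acceptable. Teh and Goldberg~\cite{TG} allowed the requirements to conflict, and minimized a power mean of the agents' violations. Their exact algorithm first recovers every requirement, and they asked whether exact optimization is as expensive as this recovery. They also suggested allowing each agent several requirements.

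We study their question without fixing a format for the queries. Agents may be asked anything, and we count all bits exchanged, in both directions. It matters that both directions are counted, because a one-bit answer may concern a lottery that takes many bits to describe. In this form, the problem is that of determining the communication complexity of linear programming, which was studied by Vempala, Wang, and Woodruff~\cite{VWW} and by Ghadiri et al.~\cite{GLP}. For linear \emph{equations}, interaction helps a great deal. Consistency of a system with $m$ variables and $L$-bit coefficients among $n$ agents can be decided with $\widetilde{\mathcal O}(nm+m^2L)$ bits~\cite{VWW}, whereas disclosing $m$ equations per agent takes $\Theta(nm^2L)$. It was not known whether inequalities allow a similar saving.

\subsection{Our Results}

We consider $n$ agents, each with at most $r$ requirements on lotteries over $m$ alternatives. Section~\ref{sec:prelim} defines the model, and Table~\ref{tab} compares our bounds with earlier ones.

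In Section~\ref{sec:lower}, we show that deciding whether a unanimously acceptable lottery exists requires $\Omega(n\min\{r,m\}\,mL)$ bits (Theorem~\ref{thm:lower}). Hence, for $r\le m$, no protocol improves on full disclosure by more than a constant factor. The same is true for exact minimization of the aggregate violation (Corollary~\ref{cor:violation}). The case $r=1$ answers the question of Teh and Goldberg when cost is measured in bits. The case $r=m$ gives a lower bound of $\Omega(nm^2L)$ for linear programming, which improves the bound of Ghadiri et al.\ by a factor of $m$ and removes its restriction on the number of rounds.

In Section~\ref{sec:upper}, we turn to agents with many more than $m$ requirements. The best previous protocol announces about $m$ candidate solutions, each of about $m^2L$ bits. We show that suitably chosen candidates can be announced with $\widetilde{\mathcal O}(m^{3/2}L)$ bits each on average (Lemma~\ref{lem:announce}). This gives an exact protocol for linear programming with cost $\widetilde{\mathcal O}(nm^{5/2}L+m^4L)$ (Theorem~\ref{thm:upper}). For such large $r$, our two bounds on the cost per agent still differ by a factor of $\widetilde{\mathcal O}(\sqrt m)$.

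\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
& Previous work & This paper\\
\midrule
Lower bound & $\Omega(nm+m^2L)$ and $\widetilde\Omega(nL)$ \cite{VWW} & $\Omega(nm^2L)$\\
& $\Omega(nmL)$ for few rounds \cite{GLP} & \\
Upper bound & $\widetilde{\mathcal O}(nm^3L+m^4L)$ \cite{VWW} & $\widetilde{\mathcal O}(nm^{5/2}L+m^4L)$\\
$r\le m$ constraints per agent & $\mathcal O(nrmL)$ by full disclosure & $\Theta(nrmL)$\\
\bottomrule
\end{tabular}
\caption{Randomized communication cost of exact linear programming in the coordinator model. Our lower bounds hold under the conditions of Theorem~\ref{thm:lower}.}
\label{tab}
\end{table}

\subsection{Related Work}

The closest earlier result is due to Ghadiri et al.~\cite[Theorem~1.16]{GLP}. They proved an $\Omega(nmL)$ bound for linear feasibility, for protocols that exchange at most $cL/\log L$ rounds of messages with each party, and removed this restriction for constant $m$. Their proof rests on the difficulty of approximating one inner product, which they established using the spherical Radon transform. We start from the same difficulty. Our main new step is to pack $\Omega(m)$ essentially independent inner products into a single lottery, at different scales, and to show that their costs add up. Ghadiri et al.\ also gave a protocol with cost $\widetilde{\mathcal O}(nm^{3/2}L+m^2L)$, but this bound is for approximate solutions of well-conditioned programs. The exact protocol of Vempala et al.~\cite{VWW} implements Clarkson's algorithm~\cite{Cla}, as does ours.

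The communication complexity of convex optimization was first studied by Tsitsiklis and Luo~\cite{TL}. Braverman et al.~\cite{BKMS} treated two-party linear feasibility over a finite domain. In social choice, communication is a standard measure of the cost of elicitation that does not depend on a query format~\cite{NS,CS}. It differs from the number of queries. The randomized algorithm of Choo et al.~\cite{CGT} learns only a few agents and checks its candidates against the others, which saves answers. Theorem~\ref{thm:lower} shows that no such saving survives once the candidates themselves are counted.

Methodologically, our lower bound combines several known tools. One party simulates all agents but one, as in the symmetrization method~\cite{PVZ}. We condition on a prefix of one input and a suffix of the other, as in direct sum theorems for information cost~\cite{BBCR}. We replace a difference of distributions by a nearby function of small discrepancy~\cite{She}, and turn discrepancy into an information bound in the spirit of Braverman and Weinstein~\cite{BW}. Our upper bound uses rejection sampling with shared randomness~\cite{HJMR} and barycentric spanners~\cite{AK}.

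\section{Preliminaries}\label{sec:prelim}

We write $[z]:=\{1,\dots,z\}$, and logarithms are in base $2$. A lottery is a point of the simplex $\Delta:=\{\bx\in\R^m_{\ge0}:\sum_jx_j=1\}$. Fix an integer $B\ge2$ and let $L:=\log B$. A \emph{requirement} is an inequality $\ip{a}{\bx}\ge0$ with $a\in\{-B,\dots,B\}^m$. Each of the $n$ agents holds at most $r$ requirements, and accepts a lottery if it satisfies all of them. The \emph{unanimity problem} asks whether some lottery is accepted by every agent.

For $r=1$, this is the $\varepsilon$-quantized model of~\cite{CGT,TG}, with $L=\log(1/\varepsilon)+\mathcal O(1)$. Indeed, utilities $u$ and a threshold $\tau$ give the requirement $a=(u-\tau\mathbf 1)/\varepsilon$. Conversely, if $B=\lfloor1/(2\varepsilon)\rfloor$, every requirement arises from $u=\varepsilon(a+B\mathbf 1)$ and $\tau=\varepsilon B$.

\textbf{Protocols.} A coordinator has a private two-way channel to each agent, and everyone sees a common random string. The history of a channel determines whose turn it is on that channel. An agent's messages depend only on her input, the random string, and the history of her channel. The coordinator produces the output. The \emph{cost} of a protocol is the largest total number of bits sent over all channels. A protocol \emph{solves} a problem if it is correct with probability at least $2/3$ on every input. Local computation is free. This is the coordinator model of~\cite{VWW,GLP}.

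\textbf{Violations.} Suppose that a requirement $a$ has both positive and negative entries, and let $\bar a$ be the mean of its entries. Following~\cite{TG}, its violation at $\bx$ is $\max\{0,-\ip a\bx\}/\|a-\bar a\mathbf 1\|_2$. Let $v_i(\bx)$ be the largest violation among the requirements of agent $i$. We set $V_p(\bx):=(\frac1n\sum_iv_i(\bx)^p)^{1/p}$ for $p\in[1,\infty)$, and $V_\infty(\bx):=\max_iv_i(\bx)$.

\textbf{Linear programs.} More generally, each agent may hold at most $r$ constraints $\ip a\bx\ge b$ on $\bx\in\R^m$, and the goal is to minimize a public objective $\ip c\bx$. All entries are integers of absolute value at most $B$. A protocol must output an optimal solution, or report that the program is infeasible or unbounded. Unanimity is the special case in which the constraints defining $\Delta$ are added. The notation $\widetilde{\mathcal O}$ hides factors polynomial in $\log(nrm)$.

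\section{Lower Bounds for Exact Decisions}\label{sec:lower}

Our main result is the following.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $m_0$ such that, if $m\ge m_0$, $B\ge m^4$, $n\ge2$, and $nr\ge8m$, then every protocol that solves the unanimity problem has cost at least
\[
c_0\,n\,\min\{r,m\}\,m\,L .
\]
In particular, for $r\le m$, the optimal cost is $\Theta(nrmL)$.
\end{theorem}

The upper bound in the last sentence is attained by full disclosure. The condition $nr\ge8m$ ensures that there are enough requirements to single out one lottery.

\subsection{A Lottery That Is Expensive to Check}\label{sec:construction}

Let
\[
k:=\min\{r,\lfloor m/10^5\rfloor\},\qquad D:=m-k,\qquad q:=\lfloor B^{1/3}/2\rfloor,\qquad I:=\{q,\dots,2q-1\}.
\]
For $m_0$ large, we have $1\le k\le10^{-4}D$ and $q\ge m$. We write a lottery as $(\bx,\by)$ with $\bx\in\R^k$ and $\by\in\R^D$.

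Given $U=(U_1,\dots,U_k)$ with $U_j\in I^D$, consider the equations
\begin{equation}\label{eq:pins}
x_j=8Dq^2\,x_{j+1}\quad(j<k),\qquad\qquad \by=\sum_{j=1}^kx_jU_j .
\end{equation}
They amount to fewer than $2m$ requirements, which we give to the first $\lceil2m/r\rceil\le n/2$ agents. Informally, they make $U_1,\dots,U_k$ the successive blocks of digits of $\by$.

We call the remaining agents \emph{testers}. A tester has vectors $R=(R_1,\dots,R_k)$ with $R_j\in I^D$ and a lower triangular integer matrix $A$. Her $j$-th requirement is
\begin{equation}\label{eq:test}
\ip{R_j}{\by}-\sum_{s\le j}A_{js}x_s\ge0 .
\end{equation}
The matrix is determined by $U$, $R$, and integers $\xi_1,\dots,\xi_k$ with $1\le|\xi_j|\le q$:
\begin{equation}\label{eq:A}
A_{js}:=\ip{R_j}{U_s}\quad(s<j),\qquad\qquad A_{jj}:=\ip{R_j}{U_j}-\xi_j .
\end{equation}
The tester knows $R$ and $A$, but is not told $U$ or $\xi$. Her $j$-th requirement cancels the first $j-1$ blocks of digits and tests the next one.

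\begin{lemma}\label{lem:profile}
Exactly one lottery $\bz_U$ satisfies~\eqref{eq:pins}, and all its coordinates are positive. It satisfies~\eqref{eq:test} if $\xi_j>0$ and violates it if $\xi_j<0$. Moreover, $A_{js}\in[5q^3]$ for all $s\le j$, and every requirement has entries of both signs and of absolute value at most $B$.
\end{lemma}

Thus a unanimously acceptable lottery exists if and only if every $\xi_j$ of every tester is positive.

\subsection{The Cost of Checking}

We first consider one tester. Alice holds $U$ and Bob holds $(R,A)$. Under the distribution $\mu$, all $U_j$ and $R_j$ are uniform on $I^D$, all $\xi_j$ are uniform on $[q]$, these choices are independent, and $A$ is given by~\eqref{eq:A}. The distribution $\mu_j$ is the same, except that $\xi_j$ is negated.

Let $\kappa^+$ and $\kappa^-$ be the probability mass functions of the uniform distributions on $[q]$ and $-[q]$, viewed as functions on $\Z$. Our next lemma says that a single test is hard. Since the offset $\xi_j$ is much smaller than the inner product, leading digits do not reveal its sign. Since it is spread over a long interval, small residues do not reveal it either.

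\begin{lemma}\label{lem:disc}
For every sufficiently large $q$, there is a function $\sigma:\Z\to\R$ with $\sum_{z}|\kappa^+(z)-\kappa^-(z)-\sigma(z)|\le1/20$ such that, for all $D\ge1$, $\theta\in\Z$, and $f,g:I^D\to[0,1]$,
\[
\Big|\,q^{-2D}\sum_{u,v\in I^D}f(u)\,g(v)\,\sigma(\ip uv-\theta)\Big|\le q^{-D/4}.
\]
\end{lemma}

The $k$ tests are not independent, because $A$ links each $R_j$ to all earlier $U_s$. The triangular shape of $A$ resolves this. Once $U_1,\dots,U_{j-1}$ and $R_{j+1},\dots,R_k$ are fixed, every entry of $A$ other than $A_{jj}$ involves the unknown vectors of only one player. Moreover, $A$ has only $\mathcal O(k^2\log q)$ bits, which is small compared with $kD\log q$. As a result, the costs of the tests add up.

\begin{proposition}\label{prop:two}
Consider a two-party protocol with public random string $\rho$ and transcript $\Pi$, which includes the output. Suppose that it outputs ``yes'' with probability at least $2/3$ under $\mu$, and with probability at most $1/3$ under each $\mu_j$. If $m_0$ is large enough, then the entropy of its transcript under $\mu$ satisfies $H(\Pi\mid\rho)\ge10^{-4}\,kD\log q$.
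\end{proposition}

It is essential that this bound holds under $\mu$, where the tester always accepts $\bz_U$. If all testers are drawn in this way, then each of them is decisive, and the bound applies to all channels at once. This gives Theorem~\ref{thm:lower}.

\subsection{Exact Compromises}

The same profiles show that the best compromise is as expensive as unanimity.

\begin{corollary}\label{cor:violation}
The lower bound of Theorem~\ref{thm:lower} also holds for computing $\min_{\bx\in\Delta}V_p(\bx)$ for any $p\in[1,\infty]$, and for computing a minimizer of $V_p$ for any $p\in(1,\infty]$.
\end{corollary}

For $r=1$, every agent in our profiles strictly accepts some alternative. Hence the difficulty is unrelated to the distance-underdetermined agents of~\cite{TG}.

\section{Many Requirements per Agent}\label{sec:upper}

For large $r$, full disclosure is wasteful. Clarkson's algorithm instead announces a sequence of candidates, and each agent raises the weights of the constraints that a candidate violates. Its candidates are optimal vertices of sampled programs, and a vertex takes about $m^2L$ bits to describe. We replace each vertex by a point of a polytope of nearly optimal solutions, and choose these polytopes so that they grow slowly.

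\subsection{Announcing a Point of a Polytope}

\begin{lemma}\label{lem:announce}
Let $d,\ell,T,\Lambda$ be positive integers with $\ell\ge\log(d+1)$, $T\ge\max\{d,16\}$, and $\Lambda\ge T\ell$. Suppose that the coordinator learns polytopes $K_1,\dots,K_T\subseteq[-2^\Lambda,2^\Lambda]^d$ one at a time, and that:
\begin{enumerate}
\item[(i)] each $K_t$ contains a ball of radius $2^{-\Lambda}$;
\item[(ii)] each $K_t$ is defined by inequalities with nonzero integer normals, whose entries are at most $2^\ell$ in absolute value, except for one public normal with entries at most $2^\Lambda$ in absolute value;
\item[(iii)] $K_{t+1}\subseteq v_t+\lambda_t(K_t-v_t)$ for some $v_t\in K_t$ and some $\lambda_t\ge1$ learned with $K_{t+1}$, and $\prod_t\lambda_t\le2^\Lambda$.
\end{enumerate}
Then the coordinator can make a point of each $K_t$ known to everyone before learning $K_{t+1}$, by broadcasting $\mathcal O(d\Lambda\sqrt T)$ bits in total in expectation. Each polytope may depend on the earlier points.
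\end{lemma}

The idea is to maintain a public parallelepiped that contains $K_t$. While its volume is not too much larger than that of $K_t$, the coordinator names the first shared random point of the parallelepiped that lies in $K_t$. Otherwise, it announces a new parallelepiped, and a volume argument shows that this happens only $\mathcal O(\sqrt T)$ times.

\subsection{A Sampling Protocol}

By standard transformations (Appendix~\ref{app:upper}), we may assume that the program has $d=m+1$ variables, that its feasible region contains a unit ball and lies in a public box $P_0$, and that its objective $c'$ is generic. Let $M:=nr+2d$ bound the number of constraints, including those of the box, and let $\ell:=\lceil\log(MB)\rceil$.

\begin{algorithm}[t]
\caption{Exact linear programming with short announcements}\label{alg}
\begin{algorithmic}[1]
\State Give every private constraint weight $1$. Let $g_1=2^{\mathcal O(d\ell)}$ be at least the range of $c'$ on $P_0$.
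\For{$t=1$ to $T=\Theta(d\log M)$}
\State Sample $\Theta(d^2\log M)$ constraints independently, in proportion to their weights.
\State Add them to $P_{t-1}$ to obtain $P_t$, and let $o_t:=\min_{\by\in P_t}\ip{c'}{\by}$.
\State If $t>1$, let $g_t:=2^{-\ell}\max\{g_{t-1},\,o_t-o_{t-1}\}$.
\State Announce a point of $K_t:=\{\by\in P_t:\ip{c'}{\by}\le o_t+g_t\}$ using Lemma~\ref{lem:announce}.
\State Each agent doubles the weight of each of her constraints that this point violates.
\EndFor
\State \Return the minimizer of $c'$ over $P_T$.
\end{algorithmic}
\end{algorithm}

The tolerance $g_t$ in Algorithm~\ref{alg} has two jobs. It must usually be smaller than the unknown gap between $o_t$ and the true optimum, so that the candidate violates a constraint that matters. It must also not shrink too fast, or the polytopes could later grow too much for condition~(iii). The update in Line~5 achieves both.

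\begin{theorem}\label{thm:upper}
For all $n$, $m$, $r$, and $B$, there is a protocol that solves linear programs exactly with cost $\widetilde{\mathcal O}(nm^{5/2}L+m^4L)$. In particular, at this cost one can find a unanimously acceptable lottery or report that none exists.
\end{theorem}

\section{Conclusion}

We have shown that when agents have at most $m$ requirements each, an exact decision costs as much communication as disclosing every requirement. We also reduced the cost per agent of exact linear programming from about $m^3L$ to about $m^{5/2}L$ bits.

Three questions remain. First, for $r$ much larger than $m$, we only know that the exponent of $m$ lies between $2$ and $5/2$. Second, the violations in our hard profiles can be exponentially small in $kL$, so our bound does not determine the cost of approximate solutions to well-conditioned programs. Third, our bound counts bits. Since a single membership query may take many bits to describe, it does not by itself bound the number of such queries.

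\begin{thebibliography}{99}
\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.
\bibitem{BBCR} B.~Barak, M.~Braverman, X.~Chen, and A.~Rao. How to compress interactive communication. \emph{SIAM Journal on Computing}, 42(3), 2013.
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4), 1989.
\bibitem{BKMS} M.~Braverman, G.~Kol, S.~Moran, and R.~R. Saxena. Near optimal distributed learning of halfspaces for two parties. In \emph{COLT}, 2021.
\bibitem{BW} M.~Braverman and O.~Weinstein. A discrepancy lower bound for information complexity. \emph{Algorithmica}, 76(3), 2016.
\bibitem{CGT} D.~Choo, P.~W. Goldberg, and N.~Teh. Learning unanimously acceptable lotteries via queries. arXiv:2604.17505, 2026.
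\bibitem{Cla} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 1995.
\bibitem{CS} V.~Conitzer and T.~Sandholm. Communication complexity of common voting rules. In \emph{EC}, 2005.
\bibitem{GLP} M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~P. Woodruff, and G.~Ye. Improving the bit complexity of communication for distributed convex optimization. In \emph{STOC}, 2024. arXiv:2403.19146.
\bibitem{HJMR} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan. The communication complexity of correlation. \emph{IEEE Transactions on Information Theory}, 56(1), 2010.
\bibitem{MV} H.~L. Montgomery and R.~C. Vaughan. The large sieve. \emph{Mathematika}, 20(2), 1973.
\bibitem{NS} N.~Nisan and I.~Segal. The communication requirements of efficient allocations and supporting prices. \emph{Journal of Economic Theory}, 129(1), 2006.
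\bibitem{PVZ} J.~M. Phillips, E.~Verbin, and Q.~Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. In \emph{SODA}, 2012.
\bibitem{She} A.~A. Sherstov. The pattern matrix method. \emph{SIAM Journal on Computing}, 40(6), 2011.
\bibitem{TG} N.~Teh and P.~W. Goldberg. Learning acceptable lotteries via queries: Minimizing aggregated violation distances. arXiv:2611.29555, 2026.
\bibitem{TL} J.~N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{Journal of Complexity}, 3(3), 1987.
\bibitem{VWW} S.~S. Vempala, R.~Wang, and D.~P. Woodruff. The communication complexity of optimization. In \emph{SODA}, 2020.
\end{thebibliography}

\appendix

\section{Omitted Proofs from Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:profile}}

The equations~\eqref{eq:pins} express every coordinate as a positive multiple of $x_k$. Hence exactly one solution lies in $\Delta$, and its coordinates are positive. By~\eqref{eq:A}, the left-hand side of~\eqref{eq:test} at this solution is
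\[
\xi_jx_j+\sum_{s>j}\ip{R_j}{U_s}\,x_s .
\]
Every inner product lies in $[Dq^2,4Dq^2]$. The sum is therefore nonnegative and at most $4Dq^2x_j/(8Dq^2-1)<x_j$. Since $|\xi_j|\ge1$, the expression has the sign of $\xi_j$.

Next, $1\le Dq^2-q\le A_{js}\le4Dq^2+q\le5q^3$ for $s\le j$, because $D\le q$. All coefficients in~\eqref{eq:pins} and~\eqref{eq:test} are thus at most $8q^3\le B$ in absolute value, and each requirement has entries of both signs.

\subsection{Proof of Lemma~\ref{lem:disc}}

Write $e(t):=e^{2\pi it}$ and $\hat\psi(t):=\int\psi(x)e(-tx)\,dx$. We choose $\sigma$ so that it only contains frequencies of order $1/q$, and then bound the contribution of each such frequency.

\textbf{Choosing $\sigma$.} Let $s:=\mathbf 1_{(0,1]}-\mathbf 1_{[-1,0)}$, so that $\kappa^+(z)-\kappa^-(z)=s(z/q)/q$. Fix a real even Schwartz function $\chi$ such that $\hat\chi$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi_\lambda(x):=\lambda\chi(\lambda x)$. As $\lambda\to\infty$, we have $s*\chi_\lambda\to s$ in $L^1$. Since $\int s=0$, we also have $\|s*\chi_{1/\lambda}\|_1\le2\|\chi'\|_1/\lambda\to0$. Hence there is an absolute constant $\lambda\ge2$ for which
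\[
\psi:=s*\chi_\lambda-s*\chi_{1/\lambda}
\]
satisfies $\|s-\psi\|_1\le1/40$. The function $\psi$ is Schwartz, and $\hat\psi(t)=0$ unless $1/\lambda\le|t|\le2\lambda$. Define
\[
\sigma(z):=\frac1q\,\psi(z/q)=\frac1q\int\hat\psi(t)\,e(tz/q)\,dt .
\]
The sum $\sum_z|\kappa^+(z)-\kappa^-(z)-\sigma(z)|$ is a Riemann sum of the piecewise continuous, rapidly decaying function $|s-\psi|$. It is therefore at most $1/20$ for large $q$. For large $q$, we also have $\int|\hat\psi|\le q$. It thus suffices to prove that
\begin{equation}\label{eq:freq}
\Big|\,q^{-2D}\sum_{u,v}f(u)g(v)\,e(\alpha\ip uv)\Big|\le q^{-D/4}\qquad\text{whenever }\ \frac1{\lambda q}\le|\alpha|\le\frac{2\lambda}q .
\end{equation}

\textbf{One frequency.} Let $J$ be the $q\times q$ matrix $(e(\alpha ab))_{a,b\in I}$. We use the large sieve inequality~\cite{MV}: if the real numbers $\alpha_a$ are pairwise at distance at least $\delta$ modulo $1$, then
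\[
\sum_a\Big|\sum_{b\in I}\gamma_b\,e(\alpha_ab)\Big|^2\le\Big(q+\frac1\delta\Big)\sum_{b\in I}|\gamma_b|^2\qquad\text{for all }\gamma\in\mathbb C^I.
\]
Assume $q\ge4\lambda$, and split $I$ into blocks of at most $\lfloor1/|\alpha|\rfloor$ consecutive integers. At most $2q|\alpha|+1\le4\lambda+1$ blocks are needed. Within a block, the numbers $\alpha a$ are pairwise at distance at least $|\alpha|$ modulo $1$. Summing over the blocks, the operator norm satisfies $\|J\|^2\le(4\lambda+1)(1+\lambda)q$, which is at most $q^{3/2}$ for large $q$.

The matrix $(e(\alpha\ip uv))_{u,v}$ is the $D$-th tensor power of $J$, and $\|f\|_2,\|g\|_2\le q^{D/2}$. Hence the left-hand side of~\eqref{eq:freq} is at most $(\|J\|/q)^D\le q^{-D/4}$.

\subsection{Proof of Proposition~\ref{prop:two}}

Suppose that $H(\Pi\mid\rho)<10^{-4}kD\log q$. We find a test about which the transcript says little, and show that the protocol cannot notice when this test fails. We write sums over $\rho$, which should be read as integrals if $\rho$ is not discrete.

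\textbf{Choosing a test.} All entropies are taken under $\mu$. Since $H(A)\le k^2\log(5q^3)\le4k^2\log q$ and $k\le10^{-4}D$,
\[
H(\Pi,A\mid\rho)\le5\cdot10^{-4}\,kD\log q .
\]
Let $W_j:=(\rho,\Pi,A,U_{<j},R_{>j})$. Conditioning does not increase entropy, and $U$, $R$, and $\rho$ are independent. The chain rule therefore gives
\[
\sum_jH(U_j\mid W_j)\ge\sum_jH(U_j\mid\rho,\Pi,A,R,U_{<j})=H(U\mid\rho,\Pi,A,R)\ge kD\log q-H(\Pi,A\mid\rho).
\]
The same bound holds for $\sum_jH(R_j\mid W_j)$, by conditioning on $U$ and applying the chain rule in the opposite order. No term exceeds $D\log q$, so there is an index $j$ with
\begin{equation}\label{eq:entropy}
H(U_j\mid W_j)\ge D\log q-\delta\quad\text{and}\quad H(R_j\mid W_j)\ge D\log q-\delta,\qquad\text{where }\delta:=10^{-3}D\log q .
\end{equation}
Fix this $j$. We write $(w,u,v)$ for a value of $(W_j,U_j,R_j)$, and $\theta_w$ for the value of $A_{jj}$ specified by $w$.

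\textbf{A product form.} For fixed $\rho$, the inputs that produce a given transcript form a product set $\mathcal X\times\mathcal Y$. Under $\mu$, the probability of a given value of $(\rho,\Pi,A,U,R)$ is therefore
\[
\Pr[\rho]\;q^{-2kD}\;\mathbf 1[U\in\mathcal X]\;\mathbf 1[(R,A)\in\mathcal Y]\;\prod_{t=1}^k\Big(\kappa^+(\ip{R_t}{U_t}-A_{tt})\prod_{s<t}\mathbf 1[A_{ts}=\ip{R_t}{U_s}]\Big).
\]
Now fix $w$. The factors with $t>j$ depend only on $U_{\ge j}$, because $R_t$ is fixed. The factors with $t<j$, and the indicators with $t=j$, depend only on $R_{\le j}$, because $U_{<j}$ is fixed. Only the factor $\kappa^+(\ip{R_j}{U_j}-A_{jj})$ depends on both. Summing over $U_{>j}$ and $R_{<j}$, we obtain nonnegative functions $f_w$ and $g_w$ such that
\begin{align*}
\mu(w,u,v)&=f_w(u)\,g_w(v)\,\kappa^+(\ip uv-\theta_w),\\
\mu_j(w,u,v)&=f_w(u)\,g_w(v)\,\kappa^-(\ip uv-\theta_w).
\end{align*}
Let $\nu$ be defined like $\mu$, except that $A_{jj}$ is uniform on $[5q^3]$ and independent of all other choices. The same calculation gives
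\[
\nu(w,u,v)=f_w(u)\,g_w(v)/(5q^3).
\]
We record three consequences. First, $\mu\le5q^3\nu$ pointwise. Second, $U_j$ and $R_j$ are independent given $W_j$ under $\nu$. Third, for every set $\mathcal E$ of triples,
\begin{equation}\label{eq:diff}
\mu(\mathcal E)-\mu_j(\mathcal E)=5q^3\sum_{(w,u,v)\in\mathcal E}\nu(w,u,v)\,(\kappa^+-\kappa^-)(\ip uv-\theta_w).
\end{equation}

\textbf{Most vectors are light.} Call $u$ \emph{light} for $w$ if $\nu(u\mid w)\le q^{-D}q^{D/16}$, and define light vectors $v$ in the same way. We claim that $U_j$ is light for $W_j$ with probability at least $9/10$ under $\mu$.

Let $(w,u)$ be drawn from $\mu$, and let $X:=\log(q^D\mu(u\mid w))$. By~\eqref{eq:entropy}, $\E X\le\delta$. Since $\Pr[X\le-t]\le2^{-t}$ for $t\ge0$, the negative part of $X$ has mean at most $2$. Markov's inequality gives $X\le20(\delta+2)$ with probability at least $19/20$. The ratio $\nu(w,u)/\mu(w,u)$ has mean at most $1$, so it is at most $20$ with probability at least $19/20$. When both bounds hold,
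\[
q^D\nu(u\mid w)=2^X\cdot\frac{\nu(w,u)}{\mu(w,u)}\cdot\frac{\mu(w)}{\nu(w)}\le2^{40}q^{D/50}\cdot20\cdot5q^3\le q^{D/16},
\]
where we used $D\ge10^4$. This proves the claim, and the same argument applies to $R_j$.

Let $\mathcal E$ be the set of triples $(w,u,v)$ such that the transcript in $w$ outputs ``yes'' and both $u$ and $v$ are light for $w$. By the assumptions on the protocol,
\begin{equation}\label{eq:gap}
\mu(\mathcal E)-\mu_j(\mathcal E)\ge\Big(\frac23-\frac15\Big)-\frac13=\frac2{15}.
\end{equation}

\textbf{The contradiction.} We replace $\kappa^+-\kappa^-$ in~\eqref{eq:diff} by the function $\sigma$ of Lemma~\ref{lem:disc}. Under $\nu$, the triple $(A_{jj},U_j,R_j)$ is uniform on $[5q^3]\times I^D\times I^D$. Hence the replacement changes the right-hand side by at most
\[
q^{-2D}\sum_{u,v}\ \sum_{\theta\in[5q^3]}|\kappa^+-\kappa^--\sigma|(\ip uv-\theta)\le\frac1{20}.
\]
For each $w$ with $\nu(w)>0$, the function that equals $q^{D-D/16}\nu(u\mid w)$ on light $u$ and $0$ elsewhere takes values in $[0,1]$, and so does its analog for $v$. Lemma~\ref{lem:disc} gives
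\[
\Big|\sum_{u,v\text{ light}}\nu(u\mid w)\,\nu(v\mid w)\,\sigma(\ip uv-\theta_w)\Big|\le q^{D/8}\,q^{-D/4}.
\]
Multiplying by $5q^3\nu(w)$ and summing over $w$, we obtain $\mu(\mathcal E)-\mu_j(\mathcal E)\le1/20+5q^{3-D/8}<2/15$. This contradicts~\eqref{eq:gap}.

\subsection{Proof of Theorem~\ref{thm:lower}}

Consider a protocol for the unanimity problem. Draw $U$ uniformly. Independently for each tester, draw $R$ uniformly and $\xi$ uniformly from $[q]^k$, and define her matrix by~\eqref{eq:A}. Let $C_i$ be the expected number of bits on the channel of tester $i$ for this random profile.

Fix a tester $i$. We construct a two-party protocol in which Bob plays tester $i$, and Alice plays the coordinator and all other agents. The public random string consists of that of the original protocol and the pairs $(R,\xi)$ of the other testers. From these and $U$, Alice can compute the input of every agent other than $i$. The players exchange the bits on channel $i$, and Alice finally announces the output.

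By Lemma~\ref{lem:profile}, the simulated profile has a unanimously acceptable lottery under $\mu$, and has none under any $\mu_j$. Hence Proposition~\ref{prop:two} applies. Under $\mu$, the simulated profile has the distribution described above. The transcript is thus a string of bits of expected length $C_i$, followed by one of two terminal symbols. It is a prefix-free encoding over four symbols, so $H(\Pi\mid\rho)\le2(C_i+1)$. Therefore
\[
C_i\ge\tfrac12\cdot10^{-4}\,kD\log q-1
\]
for every tester $i$. The cost of the protocol is at least $\sum_iC_i$, and there are at least $n/2$ testers. Since $k=\Omega(\min\{r,m\})$, $D\ge m/2$, and $\log q=\Omega(L)$, the theorem follows.

\subsection{Proof of Corollary~\ref{cor:violation}}

The minimum of $V_p$ is zero exactly when a unanimously acceptable lottery exists, which proves the first claim.

For the second claim, let Alice answer ``yes'' when the computed minimizer equals $\bz_U$. The proof of Theorem~\ref{thm:lower} only needs this answer to be correct under $\mu$ and the distributions $\mu_j$. Under $\mu$, the lottery $\bz_U$ is the only one with $V_p=0$, so it is the unique minimizer.

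Under $\mu_j$, exactly one requirement $a$ is violated at $\bz_U$, say by $\gamma>0$. Move from $\bz_U$ by a small distance $h>0$ in the direction $a-\bar a\mathbf 1$. The new point is a lottery, because $\bz_U$ has positive coordinates. The violation of $a$ becomes $\gamma-h$, and every other violation is at most $h$. For small $h$, this lowers $V_\infty$. It also lowers $V_p$ for $1<p<\infty$, because $(\gamma-h)^p+nh^p<\gamma^p$. Hence $\bz_U$ is not a minimizer.

\section{Omitted Proofs from Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:announce}}

\textbf{A tight parallelepiped.} We first show that each $K=K_t$ lies in a parallelepiped $E$ that can be described with $\mathcal O(d\Lambda)$ bits and satisfies
\begin{equation}\label{eq:box}
\vol(E)\le(d(d+1))^d\vol(K).
\end{equation}
Let $a_1,a_2,\dots$ be the normals of the inequalities defining $K$. Let $w_i>0$ be the length of the interval $J_i:=\{\ip{a_i}{\by}:\by\in K\}$. Choose a set $S$ of $d$ indices that maximizes $|\det(a_i/w_i)_{i\in S}|$. This determinant is nonzero because $K$ is bounded. By Cramer's rule, every $a_i/w_i$ is a combination of the chosen vectors with coefficients in $[-1,1]$. Hence every point $\bz$ of
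\[
Z:=\{\bz:|\ip{a_i}{\bz}|\le w_i\text{ for all }i\in S\}
\]
satisfies $|\ip{a_i}{\bz}|\le dw_i$ for all $i$. By the Minkowski--Radon inequality, the value of $\ip{a_i}{\cdot}$ at the centroid of $K$ is at distance at least $w_i/(d+1)$ from both ends of $J_i$. Therefore $K$ contains a translate of $Z/(d(d+1))$.

For $i\in S$, round the endpoints of $J_i$ outward to multiples of $2^{-\Lambda}$, obtaining $J_i'$. By~(i) and the integrality of $a_i$, we have $w_i\ge2\cdot2^{-\Lambda}$, so $J_i'$ has length at most $2w_i$. The parallelepiped
\[
E:=\{\by:\ip{a_i}{\by}\in J_i'\text{ for all }i\in S\}
\]
contains $K$ and has volume at most $\vol(Z)$, which gives~\eqref{eq:box}. By~(ii), its normals take $\mathcal O(d^2\ell)$ bits in total, and its $2d$ endpoints take $\mathcal O(\Lambda)$ bits each. Since $d\ell\le\Lambda$, this is $\mathcal O(d\Lambda)$ bits.

\textbf{The procedure.} Let $\beta:=d\Lambda/\sqrt T$, and note that $\beta\ge4d\ell\ge2d\log(d(d+1))$. The coordinator maintains a public parallelepiped $E\supseteq K_t$, starting with a tight one for $K_1$. In round $t$, it does the following.
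\begin{enumerate}
\item If $t>1$, it dilates $E$ about its center by the power of two in $[2\lambda_{t-1},4\lambda_{t-1})$, and broadcasts the exponent. Since $E$ is centrally symmetric and contained $K_{t-1}$, condition~(iii) shows that it now contains $K_t$.
\item If $\vol(E)>2^\beta\vol(K_t)$, it broadcasts a tight parallelepiped for $K_t$, which replaces $E$.
\item Everyone reads a fresh part of the random string as a sequence of independent uniform points of $E$. The coordinator broadcasts the index of the first one that lies in $K_t$.
\end{enumerate}

\textbf{The cost.} The exponents in Step~1 sum to at most $\Lambda+2T\le3\Lambda$, so they can be sent with $\mathcal O(\Lambda)$ bits. The index in Step~3 is geometric with mean at most $2^\beta$. A self-delimiting encoding of it has expected length $\mathcal O(\beta)$, for a total of $\mathcal O(T\beta)=\mathcal O(d\Lambda\sqrt T)$.

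To count the replacements in Step~2, consider $\log\vol(E)$. It is initially $\mathcal O(d\Lambda)$, and by~(i) it is always at least $-\mathcal O(d\Lambda)$. Step~1 raises it by at most $3d\Lambda$ in total. By~\eqref{eq:box}, each replacement lowers it by at least $\beta/2$. Hence there are $\mathcal O(d\Lambda/\beta)=\mathcal O(\sqrt T)$ replacements, which cost $\mathcal O(d\Lambda\sqrt T)$ bits in total.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

A feasible program is unbounded exactly when the system consisting of $\ip c\bx\le-1$ and of $\ip a\bx\ge0$ for all constraint normals $a$ is feasible. This can be decided by a second run with a zero objective. It therefore suffices to give a protocol, with error probability at most $1/6$, that decides feasibility and finds an optimal solution whenever one exists.

\textbf{Normal form.} Recall that $d=m+1$, $M=nr+2d$, and $\ell=\lceil\log(MB)\rceil$. Every square matrix of order at most $d$ with entries bounded by $B$ has determinant at most $Q:=2^{d\ell}$ in absolute value. By Cramer's rule, if the program has a feasible solution, or an optimal one, then it has one in $[-Q,Q]^m$.

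Introduce a variable $s$, write $\by=(\bx,s)$, and replace each constraint by $\ip a\bx+s\ge b$. Let $P_0:=[-Q,Q]^m\times[0,2dBQ]$, and let $P^*$ be the set of points of $P_0$ that satisfy all new constraints. These constraints hold on $P_0$ whenever $s\ge dBQ$, so $P^*$ contains a unit ball.

Call a point a \emph{vertex} if it is a vertex of the polytope defined by $P_0$ and some subset of the constraints. Each vertex has a common denominator of at most $Q$. Hence two distinct values of an integer linear function at vertices differ by at least $Q^{-2}$. Draw $w$ uniformly from $[100M^d]^d$ using the common random string, and define
\[
\ip{c'}{\by}:=\Gamma_1s+\Gamma_2\ip c\bx+\ip w\by .
\]
By the gap of $Q^{-2}$, we can fix integers $\Gamma_1,\Gamma_2=2^{\mathcal O(d\ell)}$, independent of $w$, such that a vertex minimizing $c'$ over $P^*$ also minimizes $(s,\ip c\bx)$ lexicographically. At such a vertex, $s>0$ exactly when the original program is infeasible. Otherwise, $\bx$ is optimal whenever an optimal solution exists.

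The vector $c'$ lies in any fixed proper subspace with probability at most $1/(100M^d)$. So, with probability at least $0.99$, it is not in the span of any $d-1$ constraint normals. In that case, no edge of $P^*$ or of any $P_t$ is orthogonal to $c'$, and each of these polytopes has a unique minimizer. Let $o^*:=\min_{\by\in P^*}\ip{c'}{\by}$. Since $P^*\subseteq P_T$, Algorithm~\ref{alg} is then correct if $o_T=o^*$.

\textbf{The total weight grows slowly.} For each point of $\R^d$, consider the set of constraints that it violates. These sets form a family of VC dimension at most $d+1$. We use the $\epsilon$-net theorem~\cite{BEHW}: for a family of VC dimension $h$, a sample of $\mathcal O(\epsilon^{-1}(h\log(1/\epsilon)+\log(1/\eta)))$ independent draws meets every set of probability at least $\epsilon$, except with probability $\eta$. Take $\epsilon=1/(4d)$ and $\eta=1/(100T)$. With probability at least $0.99$, in every round $t$, every point of $P_t$ violates at most a $1/(4d)$ fraction of the current weight. The final total weight is then at most $Me^{T/(4d)}$.

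\textbf{Most rounds make progress.} Assume both events above, and suppose for contradiction that $o_T<o^*$. Then the gaps $G_t:=o^*-o_t$ are nonincreasing and at least $Q^{-2}$. Call round $t$ \emph{useful} if $g_t<G_t$, and let $h_t:=\max\{g_t,2^{-\ell}G_t\}$. Since $o_{t+1}-o_t\le G_t$,
\[
h_{t+1}\le2^{-\ell}\max\{g_t,G_t\}.
\]
Thus $h_{t+1}\le h_t$ after a useful round, and $h_{t+1}\le2^{-\ell}h_t$ after any other round. As $h_1=g_1=2^{\mathcal O(d\ell)}$ and $h_T\ge2^{-\ell}Q^{-2}$, only $\mathcal O(d)$ rounds are not useful.

By linear programming duality, there is a set of at most $d$ private constraints that, together with $P_0$, force $\ip{c'}{\by}\ge o^*$. In a useful round, the announced point lies in $P_0$ and has value below $o^*$, so it violates one of these constraints. If $T'$ rounds are useful, one of them therefore reaches weight at least $2^{T'/d}$. Hence $2^{T'/d}\le Me^{T/(4d)}$, which gives $T'\le d\log M+T/2$. This contradicts $T'\ge T-\mathcal O(d)$ when $T$ is a large enough multiple of $d\log M$. Therefore $o_T=o^*$.

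\textbf{The conditions of Lemma~\ref{lem:announce}.} We verify them with $\Lambda=\mathcal O(T\ell)$. They hold in every run. Condition~(ii) and the bounding box are immediate, with $c'$ as the public normal. Let $v_t$ be a minimizer of $c'$ over $P_t$.

By the update rule, $2^{-T\ell}g_1\le g_t\le g_1$. Shrinking $P_t$ toward $v_t$ by the factor $g_t/g_1$ gives a subset of $K_t$. Since $P_t$ contains a unit ball, condition~(i) follows.

For~(iii), let $\lambda_t:=2^{\ell+1}g_{t+1}/g_t\ge2$. By the update rule, $(o_{t+1}-o_t)+g_{t+1}\le\lambda_tg_t$. Hence every $\by\in K_{t+1}$ lies in $P_t$ and has value at most $o_t+\lambda_tg_t$, so that $v_t+(\by-v_t)/\lambda_t\in K_t$. The product telescopes, and $\prod_t\lambda_t\le2^{(\ell+1)T}$.

\textbf{The cost.} By Lemma~\ref{lem:announce}, the announcements take
\[
\mathcal O(d\ell T^{3/2})=\mathcal O(d^{5/2}\,\ell\,\log^{3/2}M)
\]
bits per agent in expectation. For the sampling, every agent reports her total weight in every round, which takes $\mathcal O(T^2)$ bits per agent in total. For each sample, the coordinator picks an agent in proportion to these weights, and she returns one of her constraints, chosen in proportion to its weight. This takes $\mathcal O(T\cdot d^2\log M\cdot d\ell)=\mathcal O(d^4\ell\log^2M)$ bits in total.

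Since $\ell=\mathcal O(L\log M)$, the expected number of bits is $\widetilde{\mathcal O}(nm^{5/2}L+m^4L)$. Stopping at ten times this bound turns it into a worst-case cost. The error probability is then at most $0.01+0.01+0.1<1/6$.

\end{document}
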